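# How Many Fares Must a Price-Fair Vehicle Sharing Platform Try?

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim (2026), referred to below as the notes, reduces trip-based price-fair pricing on a network to a search over one number, the position of a price window. We ask how hard that search is, for linear demand and static policies with costly repositioning. Section 1 shows that the profitable windows can form exponentially many intervals, even if only one arc differs from the others in its riders' valuations. Deciding whether a profitable window exists is strongly NP-hard at every fixed positive rational fairness level. Section 2 shows that with $K$ vehicles it suffices to try $\min\{\sqrt{K/\varepsilon},1/\varepsilon\}$ windows, up to a polynomial in the network size and a logarithmic factor. The result matches every fair policy that keeps the fleet connected, up to a fraction $\varepsilon$ of its fare income and a small additive tolerance. Section 3 shows that, for uniform fares, the exponent in this rate cannot be improved by any fixed grid or, under the Strong Exponential Time Hypothesis, by any algorithm. Under the same hypothesis the relaxation of the notes takes nearly $1/\varepsilon$ time, so with one vehicle it is quadratically harder than the problem it relaxes.

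**Notation.** The model is that of Section 3 of the notes, which builds on Elmachtoub and Kim (2026) and Banerjee et al. (2022). There are $N$ locations, $K$ vehicles, and a set $\mathcal A$ of arcs. Demand is linear throughout. At price $p_{ij}$, riders for $(i,j)$ arrive as a Poisson process of rate $\lambda_{ij}=\Lambda_{ij}(1-p_{ij}/b_{ij})^+$ and are lost if no vehicle waits at $i$. We call $b_{ij}$ the *support* of the arc. A vehicle that ends any trip at $i$ is sent on empty to $j$ with probability $\theta_{ij}$, at cost $c_{ij}\ge0$. Trips from $i$ to $j$ have mean duration $1/\mu_{ij}$. The *revenue* of a static policy $(p,\theta)$ is its long-run fare income minus its repositioning cost, and the platform chooses where the vehicles start.

Given distances $d_{ij}$, a cap $p_{\max}$, and a reference gap $\Delta\le p_{\max}$, put $W:=(1-\alpha)\Delta$. Prices are *$\alpha$-fair* if all $p_{ij}/d_{ij}$ lie in one *window* $[\bar p-W,\bar p]$ with $\bar p\in[W,p_{\max}]$. The best $\alpha$-fair revenue is $\mathcal R_K^*(\alpha)$. The relaxation of the notes is $J_K^*(\alpha)=\max_{\bar p}V_\alpha(\bar p)$, where

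$$
\begin{aligned}
V_\alpha(\bar p):=\max_{p,\ \Pi\ge0,\ y\ge0}\quad&\sum_{i,j}\Pi_i\lambda_{ij}p_{ij}-\sum_{i\ne j}c_{ij}y_{ij}\\
\text{s.t.}\quad&\sum_j(\Pi_i\lambda_{ij}+y_{ij})=\sum_j(\Pi_j\lambda_{ji}+y_{ji})\ \ \forall i,\qquad p\text{ in the window }\bar p,\\
&\max_i\Pi_i\le1,\qquad \nu:=\sum_{i,j}\frac{\Pi_i\lambda_{ij}+y_{ij}}{\mu_{ij}}\le K .
\end{aligned}\tag{0.1}
$$

This is a convex program in the availabilities $\Pi$, the flows $\Pi_i\lambda_{ij}$, and the repositioning rates $y$.

Let $Z_k(w,\nu)$ be the coefficient of $X^k$ in $e^{\nu X}\prod_i(1-w_iX)^{-1}$. The *cycle time* $C_K:=Z_K/Z_{K-1}$, with $C_K(0,0):=0$, is homogeneous of degree one. We use three facts from the notes (Propositions 3.2 and C.4, their proofs, and Lemma C.1).

- **(F1)** A static policy with prices in the window $\bar p$ earns at most $V_\alpha(\bar p)$.
- **(F2)** A feasible point of (0.1) with value $J>0$ yields an explicit static policy in the same window that earns at least $J/C_K(\Pi^+,\nu)$. Here $\Pi^+$ is $\Pi$ with the locations that send no rides set to zero.
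- **(F3)** Suppose all vehicles lie in one closed class of the routing, and the flows $w_i\lambda_{ij}$ and $y_{ij}$ are proportional to the frequencies of its trips. Then the true availabilities and repositioning rates are $(w,y)/C_K(w,\nu)$, where $\nu$ is the workload of these flows as in (0.1).

## 1 Which windows are profitable?

Proposition 2.4(c) of the notes gives a single inequality that decides whether a two-location platform can earn anything under perfect access fairness. This section asks the same question for price fairness on a network. One might expect the answer to be a range of fares, high enough to pay for repositioning and low enough to attract riders. Proofs are in Appendix A.

### 1.1 Identical valuations

Call a window *profitable* if some static policy with prices in it has positive revenue. By (F1) and (F2), this means $V_\alpha(\bar p)>0$. When riders are alike, the expectation is correct.

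**Proposition 1.1 (Identical valuations).** *If $b_{ij}/d_{ij}$ is the same on all arcs, the profitable windows form an interval, possibly empty.*

### 1.2 Result

One exceptional arc is enough to break this.

**Theorem 1.2 (Profitable windows encode any formula).** *Fix $K\ge1$ and a rational $\alpha\in(0,1]$, and let $\Delta=p_{\max}=4/\alpha$, so that $p_{\max}=W+4$. There is a bijection $\sigma$ from $\{0,1\}^n$ to the midpoints of the $2^n$ equal subintervals of $[1,2]$ with the following property. From any CNF formula with $n$ variables and $m$ clauses one can build, in polynomial time, a network whose window $\bar p$ is profitable if and only if*

$$|W+5-\bar p-\sigma(\xi)|<2^{-n-2}/\sqrt m\qquad\text{for some satisfying assignment }\xi .$$

*The network has $d_{ij}=\mu_{ij}=1$, the same support on all arcs but one, and symmetric costs that obey the triangle inequality. Its data are ratios of integers bounded by a polynomial in $n+m$.*

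**Corollary 1.3 (Breaking even is hard).** *For $K$, $\alpha$, and $\Delta$ as in Theorem 1.2:*

*(i) With $N=6n+8$ locations, the profitable windows can form $2^{n-1}$ separate intervals.*

*(ii) Deciding whether $\mathcal R_K^*(\alpha)>0$ is strongly NP-hard.*

*(iii) Unless P = NP, no polynomial-time algorithm finds an $\alpha$-fair static policy with positive revenue whenever one exists.*

By (iii), no approximation ratio at all is achievable in polynomial time unless P = NP. In particular, the additive tolerance in Corollary 3.4 of the notes cannot be removed. Fairness is the cause, since without it the best static policy with strongly connected routing solves one convex program (Elmachtoub and Shi, 2026, Theorem 3).

In the construction, a higher fare earns more on every trip, but it drives away the riders on the exceptional arc, who would have brought the vehicle home at no cost to the platform. Each repositioning plan balances these effects at its own fare and breaks even only near that fare. A small network has room for exponentially many plans.

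Encoding assignments as points on a parabola is an idea from the hardness proofs of Pardalos and Vavasis (1991) and Matsui (1996). Exponentially many breakpoints in one parameter appear in Murty (1980), and our doubling step is akin to constructions of Yarotsky (2017) and Hrubeš and Yehudayoff (2021). Boveroux et al. (2026) study general linear programs with one parameter in the constraint matrix. Here we cannot write down arbitrary constraints. Capacities have no bearing on profitability, the parameter is the fare itself, and the platform may reprice every arc within the window.

## 2 A shorter search

The margins in Theorem 1.2 are exponentially thin, so a platform that tolerates a small loss can still search on a grid. For linear demand, Proposition C.7 of the notes bounds that search by order $1/\varepsilon$ convex programs. This section shows that a finite fleet needs fewer. Proofs are in Appendix B.

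### 2.1 The program for one window

Call a static policy *connected* if all its vehicles start in one closed class of the routing. This covers the benchmark of Elmachtoub and Shi (2026) and that of the certified check in the notes. For $K=1$ it loses no revenue. Following Elmachtoub and Shi, define

$$\widehat V_\alpha(\bar p):=\text{the value of (0.1) with its two capacity constraints replaced by }C_K(\Pi,\nu)\le1. \tag{2.1}$$

The function $C_K$ is convex on the nonnegative orthant (Kenevan and von Mayrhauser, 1984; see also Elmachtoub and Shi, 2026, Section 4), so (2.1) is a convex program. It bounds every connected policy in the window, and some policy earns at least its value (Lemma B.2). What remains is to choose the windows at which to solve it.

### 2.2 The grid

The *breakpoints* are $W$, $p_{\max}$, and those numbers $b_{ij}/d_{ij}$ and $b_{ij}/d_{ij}+W$ that lie between them. Given $\varepsilon\in(0,1)$ and $\delta>0$, put $\bar G:=p_{\max}\sum_{\mathcal A}\Lambda_{ij}d_{ij}$, $c_{ii}:=0$, and

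$$q:=\Big\lceil8(N+1)\min\Big\{\sqrt{\frac K\varepsilon},\frac1\varepsilon\Big\}\Big\rceil,\qquad
\mathcal L:=\sum_{(i,j)\in\mathcal A}\Lambda_{ij}d_{ij}\Big[1+\frac{c_{ji}+\bar G(\mu_{ij}^{-1}+\mu_{ji}^{-1})}{b_{ij}}\Big].$$

Cut each interval between consecutive breakpoints at its midpoint. In each half, repeatedly bisect the piece that touches the breakpoint until its length is at most $\delta/\mathcal L$, and call that last piece an *end cell*. Divide every other piece into $q$ equal cells. The search solves (2.1) at all cell endpoints and returns the policy of the best one.

**Theorem 2.1 (The square-root search).** *The search solves*

$$O\Big(|\mathcal A|\,N\,\min\Big\{\sqrt{\frac K\varepsilon},\frac1\varepsilon\Big\}\,\log\Big(2+\frac{\mathcal L\,p_{\max}}{\delta}\Big)\Big)$$

*convex programs and returns an $\alpha$-fair static policy. For every connected $\alpha$-fair static policy, with revenue $\mathcal R$ and fare income $G$, the returned policy earns at least $\mathcal R-\varepsilon G-\delta$.*

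The relaxation has a kink wherever the location with the highest availability changes, and missing a kink by $h$ costs order $h$. With $K$ vehicles, random fluctuations round each kink off. We show that the remaining curvature is of order $K$, so that missing a peak by $h$ costs only order $Kh^2$.

## 3 The search cannot be shortened further

Theorem 2.1 suggests that larger fleets are harder to price. This section shows that they are. Proofs are in Appendix C.

### 3.1 Setting

Let $\alpha=1$ and $d_{ij}=1$, so that a window is a single fare. Call a fare *$\varepsilon$-good* if some static policy that charges it meets the guarantee of Theorem 2.1 with $\delta=\varepsilon$. The fare of any policy that earns $(1-\varepsilon)\mathcal R_K^*(1)$ is $\varepsilon$-good.

The Strong Exponential Time Hypothesis (SETH; Impagliazzo and Paturi, 2001) says that for every $\gamma>0$ there is a $k_0$ such that $k_0$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\gamma)n})$. Write $|I|$ for the binary length of an instance.

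### 3.2 Result

**Theorem 3.1 (Lower bounds for a uniform fare).** *Fix $\gamma\in(0,\frac12)$ and a rational $\kappa\in[0,1]$. In (a) and (b) the fleet size is $K=1+\lceil\varepsilon^{-\kappa}\rceil$.*

*(a) For arbitrarily small $\varepsilon$ there are at least $(K/\varepsilon)^{1/2-\gamma}$ networks no two of which share an $\varepsilon$-good fare. They have $\operatorname{polylog}(1/\varepsilon)$ locations and differ only in their arrival rates.*

*(b) Under SETH, no algorithm finds an $\varepsilon$-good fare in time $\operatorname{poly}(|I|)\,(K/\varepsilon)^{1/2-\gamma}$.*

*(c) Fix any $K\ge1$. Under SETH, no algorithm finds a fare $\hat p$ with $V_1(\hat p)\ge J_K^*(1)-\varepsilon$ in time $\operatorname{poly}(|I|)\,\varepsilon^{-(1-\gamma)}$. This holds even if $p_{\max}$ and all $\Lambda_{ij}$, $c_{ij}$, $\mu_{ij}^{\pm1}$, and $1/b_{ij}$ are bounded by a polynomial in $N$.*

Parts (a) and (b) match Theorem 2.1 for fleets ranging from two vehicles to about $1/\varepsilon$, where the rate stops growing. Part (a) needs no hypothesis, and it bounds the size of any grid that is to serve all of these networks. Thin margins play no role here, since the good policies keep more than a tenth of their fare income. The instances do use arrival rates, speeds, and supports of order $1/\varepsilon$, up to polylogarithmic factors.

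On the networks of part (c), Algorithm 1 of the notes solves $\operatorname{poly}(N)/\varepsilon$ linear programs, so under SETH its exponent is optimal for the relaxation. Yet for $K=1$ and $\alpha=1$, (2.1) is also a linear program, because $C_1=\sum_i\Pi_i+\nu$. On the same networks, Theorem 2.1 therefore comes within $\varepsilon$ of the true optimum in time $\operatorname{poly}(|I|,\log\frac1\varepsilon)\,\varepsilon^{-1/2}$. Relaxing the problem makes the search quadratically longer.

# Appendices

## A Proofs for Section 1

*Proof of Proposition 1.1.* Let $\beta$ be the common ratio. Nothing sells if $\bar p\ge\beta+W$. Let $\bar p<\bar p'<\beta+W$, put $\kappa:=(\beta+W-\bar p')/(\beta+W-\bar p)\in(0,1)$, and take a feasible point of (0.1) at $\bar p$. Raise each normalized price $x<\beta$ to $x':=\beta-\kappa(\beta-x)$. Then $x'-(\bar p'-W)=\kappa\,(x-(\bar p-W))\in[0,W]$. Give closed arcs the normalized price $\bar p'$, keep $\Pi$, and multiply $y$ by $\kappa$. All flows are multiplied by $\kappa$ and no price falls, so $V_\alpha(\bar p')\ge\kappa V_\alpha(\bar p)$. □

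**The code.** For $\xi\in\{0,1\}^n$ set $\sigma_0^A=1$, $\sigma_0^B=2$, and

$$\sigma_k^A=\begin{cases}\sigma_{k-1}^A&\text{if }\xi_k=0,\\ \sigma_{k-1}^B&\text{if }\xi_k=1,\end{cases}\qquad
\sigma_k^B=\frac{\sigma_{k-1}^A+\sigma_{k-1}^B}2,\qquad\sigma(\xi):=\frac{\sigma_n^A+\sigma_n^B}2 .$$

Each bit selects one half of the current interval. Hence $|\sigma_k^A-\sigma_k^B|=2^{-k}$, and $\sigma$ is a bijection onto the midpoints that can be inverted by bisection.

**The network.** Appendix C reuses the construction, so we allow a tour length $L\ge n+4$, a margin $g\in\{0,\frac12\}$, and a cost $c'\ge2c$, where

$$c:=2L(W+5),\qquad E:=c-W-1\ge49,\qquad b:=c+4 .$$

Theorem 1.2 uses $L=n+4$, $g=0$, and $c'=2c$.

Locations are grouped into *districts*, which are singletons unless stated otherwise. There is a *home* $o$, and a *dead end* $o'$ with no outgoing arc. An empty move costs $0$ within a district, $c$ between $o$ and $o'$, and $c'$ otherwise.

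A location is *ordinary* if its arcs have support $b$ and rates that sum to one. We describe it by the distribution of its destinations, omitting arcs of rate zero. An arc into a district ends at any fixed location of that district. All locations in the following layers are ordinary, except $T_*$.

- *Layer 1.* $T_+$ leads to $o$, and $T_-$ leads to $o'$. The location $T_*$ has an arc to $o'$ with rate $b$ and support $b$. It also has the *exceptional arc* to $o$, with rate $4E$ and support $4$.
- *Layer 2.* There are four locations $X_0^s$, with $X\in\{A,B\}$ and $s\in\{0,1\}$. Put $a_1:=2\sigma_0^X+g$ and $a_2:=(\sigma_0^X)^2-s$. Then $X_0^s$ leads to $T_*$, $T_+$, and $T_-$ with probabilities
$$\Lambda_*=\frac{La_2}E,\qquad\Lambda_+=1-\frac{L(W+5-a_1+a_2)}c,\qquad\Lambda_-=\frac Lc\Big[W+5-a_1-\frac{a_2(W+1)}E\Big].$$
These sum to one. Since $0\le a_2\le a_1\le\frac92$, they are nonnegative and $\Lambda_+\ge\frac12$.
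- *Layers $k+2$, for $1\le k\le n$.* Each literal that occurs in the formula has its own *ladder* of districts $A_k^s$ and $B_k^s$. Write $X_k(\tau)$ for the distribution that picks $X_k^1$ with probability $\tau$ and $X_k^0$ otherwise. District $A_k^s$ has a location $0$ that leads to $A_{k-1}(s/4)$ and a location $1$ that leads to $B_{k-1}(s/4)$. The singleton $B_k^s$ leads to the equal mixture of $A_{k-1}(\frac{1+s}4)$ and $B_{k-1}(\frac{1+s}4)$. In the ladder of the literal "$\xi_k=v$", location $1-v$ is deleted from $A_k^0$ and $A_k^1$.
- *Layer $n+3$.* Each clause is a district with one location per literal. That location leads to the equal mixture of $A_n(\tau)$ and $B_n(\tau)$ in the literal's ladder, with $\tau=\frac14+\frac1{16m}$.
- *Layer $n+4$.* The *top* location leads to a uniformly random clause. For Theorem 1.2 the top location is $o$.

**Values and scores.** Fix $\bar p$ and put $u:=W+5-\bar p\in[1,5]$. Set $\varphi(o):=c$ and $\varphi(o'):=0$. Going up the layers, define

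$$v_{T_*}:=\bar p+E(1-1/u),\qquad v_i:=\bar p+\sum_j\Lambda_{ij}\varphi(j)\quad(i\text{ ordinary}),$$

where $\varphi(j)$, for $j\notin\{o,o'\}$, is the largest $v_i$ in the district of $j$. For $i$ in layer $h\ge2$ define the *score* $f_i$ by

$$v_i=c-(L-h)\bar p+L(g+f_i/u).\tag{A.1}$$

The score of a district is the largest score in it. Above layer 2, the score of a location is the average score of the districts it leads to.

**Lemma A.1 (The top score).** *Let $\Sigma_{\mathcal C}:=\{\sigma(\xi):\xi\text{ satisfies clause }\mathcal C\}$. The top location has score*

$$F(u):=\frac1m\Big[\frac{4^{-n}}{16}-\sum_{\mathcal C}\operatorname{dist}(u,\Sigma_{\mathcal C})^2\Big].$$

*Proof.* In layer 2,

$$v=2\bar p+\Lambda_+c+\Lambda_*E(1-1/u)=c-(L-2)\bar p+L(-u+a_1-a_2/u),$$

so $f(X_0^s)=s-(u-\sigma_0^X)^2$. Fix a ladder and an assignment $\xi$ that satisfies its literal. Let $f^\xi$ be the scores obtained when $A_k^0$ and $A_k^1$ use location $\xi_k$ instead of their best location. We claim that

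$$f^\xi(X_k^s)=s\,4^{-k}-(u-\sigma_k^X)^2 .$$

The induction step is immediate for $X=A$. For $X=B$ it follows from

$$\tfrac12(u-\sigma_{k-1}^A)^2+\tfrac12(u-\sigma_{k-1}^B)^2=(u-\sigma_k^B)^2+4^{-k}.$$

By the same identity, a clause location attached to this ladder has $f^\xi=4^{-n}/(16m)-(u-\sigma(\xi))^2$.

The true scores are at least $f^\xi$. By induction they satisfy $f(X_k^1)=f(X_k^0)+4^{-k}$, so the same location number is best in $A_k^0$ and $A_k^1$. These numbers form an assignment $\xi$ that satisfies the literal and has $f=f^\xi$. The score of the clause location is therefore $\max_\xi f^\xi$. Maximizing over the literals of each clause and averaging over clauses gives $F(u)$. □

The *tour policy* charges $\bar p-W$ on the exceptional arc and $\bar p$ elsewhere. It moves each arriving vehicle to a best location of its district, and from $o'$ to $o$. A vehicle then returns home after exactly $L$ rides and at most $L$ empty moves.

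**Lemma A.2 (Profit per tour).** *The tour policy earns $L(g+F(u)/u)$ per tour in expectation. Every feasible point of (0.1) has value at most*

$$L\big(g+F(u)/u\big)\,x_o-(c'-2c)\,Y,\tag{A.2}$$

*where $x_o$ is the rate of rides out of $o$ and $Y$ is the total rate of moves of cost $c'$.*

*Proof. Bounds on the values.* For $i$ in layer $h$ let $\psi_i:=v_i-h\bar p$. In layer 1, $\psi_i\in[0,c]$ and $\psi_{T_+}=c$. In higher layers $\psi_i$ is an average of such numbers from the layer below, and $\Lambda_+\ge\frac12$ gives $\psi_i\in[c/2,c]$. Hence $0\le\varphi\le c+Lp_{\max}\le2c$, and $\varphi(j)-v_i\le c/2-\bar p$ on every arc of support $b$.

*Repricing does not help.* We show that for all prices in the window and all $i$,

$$\sum_j\lambda_{ij}\big(p_{ij}+\varphi(j)-v_i\big)\le0,\tag{A.3}$$

with equality at the prices of the tour policy. On an arc of support $b$, the derivative of the summand in $p_{ij}$ has the sign of

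$$b-2p_{ij}-\varphi(j)+v_i\ \ge\ b-\bar p-c/2\ >\ 0,$$

so the summand is largest at $\bar p$. On the exceptional arc, with $x:=\bar p-W=5-u$, the summand is $E(4-p)^+(p-x+1+E/u)$. For $x\le p<4$ its derivative is at most $E(3-E/u)<0$, so it is largest at $p=x$. At these prices the sum vanishes at ordinary locations by the definition of $v_i$. At $T_*$ we have $b-\bar p=E+u$, and the sum is

$$E(u-1)(1+E/u)-(E+u)\,E(1-1/u)=0 .$$

*Summing.* By flow balance, the objective of (0.1) equals

$$\sum_{i,j}\Pi_i\lambda_{ij}\big(p_{ij}+\varphi(j)-\varphi(i)\big)-\sum_{i\ne j}y_{ij}\big(c_{ij}-\varphi(j)+\varphi(i)\big).$$

By (A.3) and $\varphi(i)\ge v_i$, each origin $i\ne o$ contributes at most zero to the first sum. Home contributes at most $x_o(v_o-c)=x_oL(g+F(u)/u)$. Every bracket in the second sum is nonnegative, and it is at least $c'-2c$ for a move of cost $c'$. This proves (A.2). For the flows of the tour policy, $Y=0$ and every step is an equality. □

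*Proof of Theorem 1.2.* The flows of the tour policy are feasible once scaled down. By Lemma A.2, $V_\alpha(\bar p)>0$ is therefore equivalent to $F(u)>0$. If $F(u)>0$, every $\Sigma_{\mathcal C}$ has a point within $2^{-n-2}$ of $u$. The midpoints are $2^{-n}$ apart, so this is the same point $\sigma(\xi)$ for all clauses, and $\xi$ is satisfying. Within $2^{-n-2}$ of a satisfying $\sigma(\xi)$ we have $F(u)=4^{-n}/(16m)-(u-\sigma(\xi))^2$, which gives the stated intervals. The remaining properties can be read off the construction. □

*Proof of Corollary 1.3.* For (i), take the single clause "$\xi_1=1$". The network has $2+3+4+(6n-2)+1$ locations. Part (ii) is the reduction from SAT in Theorem 1.2. For (iii), find a window that contains the returned prices, round its $u$ to the nearest midpoint, invert $\sigma$, and test the assignment. If the formula is satisfiable, the window is profitable and the test succeeds. □

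## B Proofs for Section 2

**Lemma B.1 (The cycle time).**

*(i) $C_K(w,\nu)$ is nonincreasing in $K$ and nondecreasing in $\nu$ and in each $w_i$. In particular $C_K\ge\max\{\max_iw_i,\ \nu/K\}$.*

*(ii) Adding new locations and workload of total weight $a$ raises $C_K$ by at most $a$.*

*(iii) Suppose that each of $w_i(t)$ and $\nu(t)$ is a positive function $P$ with $|P'|\le\tau P$ and $|P''|\le\tau^2P$. Then $|(\log C_K)'|\le\tau$ and $|(\log C_K)''|\le(2K+1)\tau^2$.*

*Proof.* The sequence $(Z_k)$ is a convolution of log-concave sequences, hence log-concave (Hoggar, 1974). This gives monotonicity in $K$.

For (ii), write $Z=Z'*Z''$, where $Z'$ belongs to the old part and $Z''$ to the new. Log-concavity gives $Z''_j\le aZ''_{j-1}$, so $Z_K\le Z'_K+aZ_{K-1}$. Since $Z_{K-1}\ge Z'_{K-1}$, (ii) follows.

For the rest, put $w_0:=\nu$ and assume, by continuity, that all weights are positive. Consider a cyclic exponential network with these weights, in which node $0$ has infinitely many servers and the others have one. Let $X^{(k)}$ be its stationary occupancy vector with $k$ vehicles. Give one of $K$ vehicles the lowest preemptive priority at every single-server node. The other vehicles then move as a network with $K-1$ vehicles, while the total counts move as a network with $K$. This couples the two stationary laws so that $X^{(K)}-X^{(K-1)}$ is a unit vector, a form of the monotonicity of Efron (1965). Hence

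$$\frac{\partial\log C_K}{\partial\log w_i}=\mathbb E\big[X_i^{(K)}-X_i^{(K-1)}\big]\ge0,$$

which completes (i).

For (iii), let $U_k:=\sum_iX_i^{(k)}(\log w_i)'$. Differentiating the product form gives

$$(\log Z_k)'=\mathbb EU_k,\qquad(\log Z_k)''=\mathbb E\sum_iX_i^{(k)}(\log w_i)''+\operatorname{Var}U_k .$$

Under the coupling, $|U_K-U_{K-1}|\le\tau$ and $|U_{K-1}|\le(K-1)\tau$. So the means differ by at most $\tau$ and the variances by at most $(2K-1)\tau^2$. The remaining terms differ by at most $\max_i|(\log w_i)''|\le2\tau^2$. □

**Lemma B.2 (One window).** *Every connected policy in the window $\bar p$ earns at most $\widehat V_\alpha(\bar p)$. An optimal solution of (2.1) yields a static policy in that window that earns at least $\widehat V_\alpha(\bar p)$.*

*Proof.* By (F3) and homogeneity, the true availabilities and flows of a connected policy with positive revenue satisfy $C_K=1$, so they are feasible for (2.1). Conversely, by Lemma B.1(i), a feasible point of (2.1) is feasible for (0.1) and has $C_K(\Pi^+,\nu)\le1$, so (F2) applies. If the value is zero, any policy without repositioning will do. □

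**Lemma B.3 (Cells away from breakpoints).** *Let $[t_0,t_1]$ have length $h$ and distance at least $r$ from every breakpoint. Put $\tau:=(N+1)/r$ and suppose $\tau h\le\frac14$. A connected policy in a window $\bar p\in[t_0,t_1]$, with revenue $\mathcal R>0$ and fare income $G$, satisfies*

$$\mathcal R\le\max\{\widehat V_\alpha(t_0),\widehat V_\alpha(t_1)\}+\min\{8\tau h,\ 4K\tau^2h^2\}\,G .$$

*Proof. Moving the prices.* Let $I$ be the open interval between the two breakpoints around the cell, and let $\beta_e:=b_e/d_e$. We define prices in the window $t$ for every $t\in I$, keeping $\theta$ fixed. An arc that is closed at $\bar p$ has $\beta_e\le\inf I$. It receives the normalized price $t$ and stays closed. An open arc has $\beta_e+W\ge\sup I$ and receives the normalized price

$$x_e(t):=(1-s_e)(t-W)+s_e\min\{t,\beta_e\},$$

where $s_e\in[0,1]$ reproduces its price at $t=\bar p$. This function is affine on $I$ and lies in the window. It also stays below $\beta_e$, because either $\beta_e\ge\sup I$, or $\beta_e\le\inf I$ and $s_e<1$. So the same arcs are open throughout $I$ and the policy stays connected. On open arcs, prices and demand rates are nonnegative affine functions on $I$.

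*The weights.* Say that $P$ has *degree at most $D$* if it is a nonnegative combination of products of at most $D$ nonnegative affine functions on $I$. On the cell each factor $\ell$ satisfies $|\ell'|\le\ell/r$, so

$$|P'|\le DP/r,\qquad|P''|\le D^2P/r^2 .$$

Let $T_{jk}$ be the probability that a vehicle ending a trip at $j$ next waits at $k$, which depends only on $\theta$. The weights $w$ of (F3) are stationary for the irreducible chain with rates $\sum_j\lambda_{ij}T_{jk}$ on the locations where vehicles wait. By the Markov chain tree theorem, we may take $w_i$ to be the sum, over spanning trees directed to $i$, of the products of these rates. This has degree at most $N-1$. (See O'Cinneide, 1993, for related entrywise perturbation bounds.)

The empty flows are nonnegative combinations of the loaded flows $w_i\lambda_{ij}$, with coefficients that depend only on $\theta$. So the workload $\nu$, the fares $\widetilde G$, and the costs $\widetilde H$ of these flows all have degree at most $N+1$.

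*The revenue.* By (F3), the fare income and cost along the path are $G(t)=\omega\widetilde G$ and $H(t)=\omega\widetilde H$, with $\omega:=1/C_K(w,\nu)$. Lemma B.1(iii) gives $|\omega'|\le\tau\omega$ and $|\omega''|\le(2K+2)\tau^2\omega$. Hence

$$|G'(t)|\le2\tau G(t),\qquad|G''(t)|\le7K\tau^2G(t),$$

and likewise for $H$. Since $H(\bar p)\le G(\bar p)=G$ and $\tau h\le\frac14$, both functions are at most $2G$ on the cell. Thus $\mathcal R(t):=G(t)-H(t)$ has $|\mathcal R'|\le8\tau G$ and $|\mathcal R''|\le28K\tau^2G$.

A function exceeds its larger endpoint value by at most $h\max|\mathcal R'|$, and also by at most $h^2\max|\mathcal R''|/8$. Lemma B.2 bounds the endpoint values. □

**Lemma B.4 (End cells).** *If $W\le t_0\le\bar p\le t_0+h$, then $\widehat V_\alpha(\bar p)\le\widehat V_\alpha(t_0)+\mathcal Lh$.*

*Proof.* We adapt Lemma C.6 of the notes. In an optimal solution at $\bar p$, lower every normalized price above $t_0$ to $t_0$, keep $\Pi\le1$, and return the vehicles of the additional riders empty. Arc $(i,j)$ loses at most $\Lambda_{ij}d_{ij}h$ in fares and gains at most $\Lambda_{ij}d_{ij}h/b_{ij}$ in flow. Each unit of that flow costs $c_{ji}$ and adds at most $\mu_{ij}^{-1}+\mu_{ji}^{-1}$ to the workload. If the workload grows by $a$ in total, dividing $(\Pi,y)$ by $1+a$ restores $C_K\le1$ by Lemma B.1(ii) and loses at most $a\bar G$. These losses sum to at most $\mathcal Lh$. □

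*Proof of Theorem 2.1.* There are at most $2|\mathcal A|+2$ breakpoints, which gives the count. By Lemma B.2, the returned policy earns at least the largest $\widehat V_\alpha$ on the grid. This is nonnegative, so assume $\mathcal R>0$. If the competing policy's window lies in an end cell, Lemmas B.2 and B.4 bound the loss by $\delta$. Otherwise it lies in a piece whose length $r$ equals its distance to the nearest breakpoint, and in a cell of length $h=r/q$. Then $\tau h\le\frac18\max\{\sqrt{\varepsilon/K},\varepsilon\}$, and Lemma B.3 bounds the loss by $\varepsilon G$. □

## C Proofs for Section 3

In Appendix A, missing a satisfying fare by $h$ costs only order $h^2$. A sharper penalty takes three steps. Lemma C.1 encodes a formula in linear equations with one parameter, which fail by nearly $2^{-n}$ unless the parameter encodes a solution. Lemma C.2 measures what $K$ vehicles lose from unequal loads. Lemma C.3 turns violated equations into unequal loads, while the ladder of Appendix A keeps the profit per tour flat.

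**The equations.** Take a CNF formula with clauses of at most $k_0$ literals, where $k_0\ge3$ is fixed. Fix an integer $\ell\ge4/\gamma$, pad so that $n=D\ell$, and read an assignment as digits $a_1,\dots,a_D\in\{0,\dots,Q-1\}$ with $Q:=2^\ell$. Put

$$\rho_k:=(4Q)^{-k},\qquad t(a):=\tfrac58+\sum_k\rho_ka_k\in\big[\tfrac58,\tfrac78\big],\qquad\eta:=\frac{(12Q)^{-D}}{4k_0Q}.$$

The numbers $t(a)$ are at least $\rho_D$ apart, and $1/\eta=O(2^{(1+\gamma)n})$.

As in the linearization of Sherali and Adams (1990), the unknowns are local probability distributions, denoted together by $\pi$. There is a distribution $\pi_k$ for each digit, a distribution $\pi_{jk}$ for each pair $j<k$, and a distribution $\pi_{\mathcal C}$ on $\{1,\dots,k_0\}$ for each clause. Write $\pi_{kj}$ for the transpose of $\pi_{jk}$, and $\pi_{kk}$ for $\pi_k$ placed on the diagonal. A literal that concerns digit $k$ has a probability of being true under $\pi_k$. The *residuals* are

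$$\sum_{v'}\pi_{jk}(v',v)-\pi_k(v)\qquad(j\ne k,\text{ all }v),\tag{C.1}$$

$$\sum_j\rho_j\sum_{v'}v'\,\pi_{jk}(v',v)-\big(t-\tfrac58\big)\pi_k(v)\qquad(\text{all }k,v),\tag{C.2}$$

$$\sum_{\text{literals of }\mathcal C}\mathbb P(\text{literal is true})-\sum_vv\,\pi_{\mathcal C}(v)\qquad(\text{all }\mathcal C).\tag{C.3}$$

Residual $r$ has the form $\mathcal E_r=\sum_ie_{ri}(t)\pi(i)$, where $i$ runs over the outcomes of all the distributions. Each $e_{ri}$ is affine in $t$, and $|e_{ri}|\le k_0$ on $[0,1]$.

**Lemma C.1 (Decoding).** *If $a$ is satisfying and $t=t(a)$, some point masses make all residuals zero. If all residuals are at most $\eta$ in absolute value, then $|t-t(a)|\le\rho_D/6$ for a satisfying $a$.*

*Proof.* For the first claim, use the digits of $a$ and the number of true literals in each clause.

For the second, let $a_k$ be a median of $\pi_k$ and let $s_k:=\sum_v|v-a_k|\pi_k(v)$. Fix $k$ and put $\chi(v):=\operatorname{sign}(v-a_k)$ for $v\ne a_k$. Since $a_k$ is a median, we can choose $\chi(a_k)\in[-1,1]$ so that $\sum_v\chi(v)\pi_k(v)=0$. Then $\sum_v|\chi(v)|\pi_k(v)\le2s_k$. Let

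$$S_j:=\sum_{v',v}(v'-a_j)\,\chi(v)\,\pi_{jk}(v',v).$$

We have $S_k=s_k$, and (C.1) gives

$$|S_j|\le s_j+Q^2\eta\quad(j<k),\qquad|S_j|\le2(Q-1)s_k+Q^2\eta\quad(j>k).$$

Multiply (C.2) by $\chi(v)$ and sum over $v$. The term containing $t$ vanishes. By (C.1), replacing $v'$ by $v'-a_j$ changes the coefficient of $\rho_j$ by at most $Q^2\eta$. Hence $|\sum_j\rho_jS_j|\le Q\eta+Q^2\eta\sum_j\rho_j$. Using $\sum_j\rho_j\le1/(2Q)$ and $\sum_{j>k}\rho_j\le\rho_k/(4Q-1)$, we obtain

$$\tfrac12\rho_ks_k\le T_{k-1},\qquad T_k:=2Q\eta+\sum_{j\le k}\rho_js_j .$$

So $T_k\le3T_{k-1}$, and $T_D\le2Q\eta\,3^D=\rho_D/(2k_0)$. In particular $s_k\le1/(2k_0)$ for all $k$.

If $a$ violated a clause, each of its literals would have probability at most $1/(2k_0)$, and (C.3) would be at most $-\frac12$. So $a$ is satisfying. Finally, summing (C.2) over $v$ and using (C.1) gives $|t-t(a)|\le T_D\le\rho_D/6$. □

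**Lemma C.2 (Unequal loads).** *Let $w\in[\frac12,\frac32]^M$ have mean one, and let $\zeta:=\max_r|w_r-1|$. With $\bar C:=C_K(\mathbf 1,0)=(K+M-1)/K$,*

$$C_K(w,0)\ge\bar C\,\big(1+\Gamma(\zeta)\big),\qquad\Gamma(\zeta):=\frac{\min\{(K-1)\zeta^2,\ \zeta\}}{33M^2}.$$

*Proof.* Assume $\zeta>0$. Let $U$ be the average of the $w_r$ with weights drawn uniformly from the simplex. The Dirichlet moment formula gives

$$Z_k(w,0)=\binom{k+M-1}k\mathbb EU^k,\qquad\operatorname{Var}U=\frac{\sum_r(w_r-1)^2}{M(M+1)}\ge\frac{\zeta^2}{2M^2}.$$

Let $\mathbb E_\vartheta$ denote expectation under the law tilted by $U^\vartheta$. Then $C_K(w,0)=\bar C\,\mathbb E_{K-1}U$, $\mathbb E_0U=1$, and

$$\frac d{d\vartheta}\mathbb E_\vartheta U=\operatorname{Cov}_\vartheta(U,\log U)\ge\tfrac23\operatorname{Var}_\vartheta U\ge0 .$$

The range of $\log U$ has length at most $4\zeta$. For $\vartheta\le1/(4\zeta)$ the tilted density is therefore at least $1/e$, so $\operatorname{Var}_\vartheta U\ge e^{-1}\operatorname{Var}U$. Integrate up to $\min\{K-1,1/(4\zeta)\}$ and use $12e<33$. □

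**The network.** Let $P$ be the number of distributions and $M$ twice the number of residuals. Both are polynomial in $n$. Given $\varepsilon$, let $n'$ be the least integer with $2\cdot4^{-n'}\le\varepsilon$. Build the network of Appendix A on $n'$ variables for the tautology "$\xi_1=0$ or $\xi_1=1$", with

$$W=0,\qquad g=\tfrac12,\qquad L=n'+8,\qquad c'=2c+4ML .$$

Insert four layers above its top location.

- Home is ordinary and leads to one of $P$ districts, uniformly. Each district stands for a distribution and has a location $i$ for each outcome.
- Location $i$ has two arcs with the same data as those of $T_*$. The arc of support $b$ leads to a location $i^1$, and the other to a location $i^0$. At the fare $5-u$, a vehicle goes to $i^1$ with probability $t:=\dfrac{E+u}{(E+1)u}$.
- Location $i^\tau$, for $\tau\in\{0,1\}$, is ordinary. It leads to the *meter* $(r,\pm)$ with probability $\frac1M\big(1\pm\frac{e_{ri}(\tau)}{2k_0}\big)$.
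- Each meter has one arc, to the top location, with rate $1/M$ and support $4/\varepsilon$.

Finally, multiply all arrival rates except those at the meters by a speed $S\ge4L$, and set all $\mu_{ij}=S$.

Give the new locations the score $F(u)$ in (A.1). Every summand of (A.3) at a new location is then zero, and scaling the rates preserves (A.3) elsewhere. So Lemma A.2 still holds. By Lemma A.1, the profit per tour is at most $(1+\varepsilon)L/2$ at every fare, and at least $(1-\varepsilon)L/2$ when $u\in[1,2]$. As $u$ runs over $[1,2]$, $t$ covers $[\frac58,\frac78]$.

If vehicles are spread within the districts according to $\pi$, a tour visits meter $(r,\pm)$ with probability $w_{r\pm}/M$, where

$$w_{r\pm}:=1\pm\frac{\mathcal E_r}{2k_0P}\in\big[\tfrac12,\tfrac32\big].$$

Call a fare *decodable* if its $t$ is within $\rho_D/6$ of $t(a)$ for a satisfying $a$. Put $\zeta_0:=\eta/(2k_0P)$ and $\mathcal R_0:=L/(2\bar C)$.

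**Lemma C.3 (The gap).**

*(i) At a fare $p$ that is not decodable, $V_1(p)\le\dfrac{1+\varepsilon}{1+\zeta_0}\cdot\dfrac L2$, and every static policy earns at most $\dfrac{1+\varepsilon}{1+\Gamma(\zeta_0)}\,\mathcal R_0$.*

*(ii) If the formula is satisfiable, then $J_K^*(1)\ge(1-2\varepsilon)L/2$. If also $S=4L/\varepsilon$, some connected uniform-fare policy has revenue at least $(1-3\varepsilon)\mathcal R_0$ and fare income at most $8\mathcal R_0$.*

*Proof.* (i) Take a feasible point of (0.1). Let $\pi$ record how the rides out of each district are divided among its locations, with an arbitrary choice if there are none. By Lemma C.1, the associated loads satisfy $\max w>1+\zeta_0$.

At each district of the three layers below home, rides out equal rides in plus the net inflow of moves of cost $c'$. These net inflows sum to at most $2Y$ in absolute value. Propagating them down the layers shows that a meter with load $w_j$ sends rides at rate at least $x_ow_j/M-2Y$. Its demand rate is at most $1/M$ and $w_j\ge\frac12$, so

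$$\Pi_j\ge x'w_j,\qquad x':=(x_o-4MY)^+ .$$

The profit per tour is at most $L$, and $c'-2c=4ML$. By (A.2), the value of the point is therefore at most $(1+\varepsilon)(L/2)\,x'$.

In (0.1), the constraint $\Pi\le1$ gives $x'\le1/(1+\zeta_0)$. In (2.1), Lemma B.1(i) gives $x'C_K(w,0)\le1$, and Lemma C.2 yields the second bound for $\widehat V_1(p)$.

It remains to cover policies that split the fleet. Every vehicle eventually enters a closed class, and the classes do not interact. By (F3) and Lemma B.1(i), the flows of a class that holds $k\le K$ vehicles are feasible for (2.1). At most one class has rides out of $o$, and by (A.2) the others earn at most zero. So every static policy earns at most $\widehat V_1(p)$.

(ii) Choose the fare with $t=t(a)$ for a satisfying $a$, and use the tour policy with the point masses of Lemma C.1. Then $w=\mathbf1$. Normalize to one tour per unit time. All meters have the same weight, which lies in $[1,1/(1-\varepsilon)]$. Every other location where vehicles wait has demand rate at least $S/2$, so the other weights and the workload sum to at most $4L/S\le1$. Thus $1-\varepsilon$ tours per unit time are feasible in (0.1), which gives the first claim.

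For the second, start all vehicles at home. With $S=4L/\varepsilon$, Lemma B.1 puts the cycle time between $\bar C$ and $\bar C/(1-\varepsilon)+\varepsilon$. By (F3), tours occur at a rate between $(1-2\varepsilon)/\bar C$ and $1/\bar C$. Each earns at least $(1-\varepsilon)L/2$ in expectation and collects at most $4L$ in fares. □

*Proof of Theorem 3.1. Parameters for (a) and (b).* Let $\varepsilon$ be the largest power of $\frac12$ with

$$\varepsilon^{(1+\kappa)/2}\le\frac{\zeta_0}{900M^3},$$

and take $S=4L/\varepsilon$. Since $\kappa\le1$ and $K-1\ge\varepsilon^{-\kappa}$, both $\zeta_0$ and $(K-1)\zeta_0^2$ are at least $900M^3\varepsilon$. Hence $27M\varepsilon\le\Gamma(\zeta_0)\le1$. The instance has length polynomial in $n$, and $\sqrt{K/\varepsilon}\le\operatorname{poly}(n)/\eta$. Therefore

$$(K/\varepsilon)^{1/2-\gamma}\le\operatorname{poly}(n)\,2^{(1+\gamma)(1-2\gamma)n}\le\operatorname{poly}(n)\,2^{(1-\gamma)n}.\tag{C.4}$$

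Suppose the formula is satisfiable. Since $M\mathcal R_0\ge1$, Lemma C.3(ii) shows that an $\varepsilon$-good fare supports a revenue of at least

$$(1-11\varepsilon)\mathcal R_0-\varepsilon\ \ge\ (1-12M\varepsilon)\mathcal R_0 .$$

By Lemma C.3(i), a fare that is not decodable supports at most $(1+\varepsilon-\Gamma(\zeta_0)/2)\mathcal R_0$, which is strictly less. So every $\varepsilon$-good fare is decodable.

(a) Use the $2^n$ formulas of $n$ unit clauses that each fix one assignment. Their networks differ only in arrival rates, and their sets of decodable fares are disjoint. By (C.4), $2^n\ge(K/\varepsilon)^{1/2-\gamma}$ for large $n$. Since $n\le\log_2(1/\varepsilon)$, the number of locations is polylogarithmic in $1/\varepsilon$.

(b) Run the algorithm, round $t-\frac58$ to the nearest multiple of $\rho_D$, read off the digits, and test the assignment. This decides satisfiability. By (C.4) it takes time $\operatorname{poly}(n)\,2^{(1-\gamma)n}$ for every fixed $k_0$, which contradicts SETH.

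(c) Take $S=4L$, and let $\varepsilon$ be the largest power of $\frac12$ below $\zeta_0/9$. The data obey the stated polynomial bounds. If the formula is satisfiable, Lemma C.3(ii) gives $V_1(\hat p)\ge(1-3\varepsilon)L/2$. At a fare that is not decodable, $V_1\le(1+\varepsilon-\zeta_0/2)L/2$, which is strictly less. So $\hat p$ is decodable. Since $1/\varepsilon\le\operatorname{poly}(n)\,2^{(1+\gamma)n}$, decoding as in (b) solves $k_0$-SAT in time $\operatorname{poly}(n)\,2^{(1-\gamma^2)n}$, which again contradicts SETH. □
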